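\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}\newcommand{\sD}{\mathsf D}
\newcommand{\sE}{\mathsf E}\newcommand{\sF}{\mathsf F}
\newcommand{\sL}{\mathsf L}\newcommand{\sM}{\mathsf M}
\newcommand{\bF}{\bar{\mathsf F}}\newcommand{\bM}{\bar{\mathsf M}}
\newcommand{\Acl}{\mathsf A_{\rm cl}}
\newcommand{\cZ}{\mathcal Z}\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\re}{Re}

\title{ARX modeling of multivariable linear systems\\
with unstable and unit-circle poles}
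\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a scalar unstable plant with no poles on the unit circle, the
infinite-order ARX model is known to be the true model multiplied by an
all-pass filter. We determine the ARX minimizers for multivariable rational
systems under stabilizing linear feedback, wherever the poles lie, and describe
them at finite order $n$. Poles of the predictor on the unit circle put an
explicit notch filter in the residual. They inflate the determinant of its
covariance by the factor $1+\mu/n+O(n^{-2})$, where $\mu$ is the sum of the
squared sizes of their Jordan blocks. This holds for every stationary reference
uncorrelated with the noise, and the ARX coefficients converge if the reference
spectrum is bounded away from zero. For scalar systems with Gaussian signals, a
nonzero rational reference spectrum, and $N$ samples with
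$N^{1/3}\ll n\ll N^{1/2}$, we prove that the estimates of simple unstable poles
are asymptotically normal at the rate $\sqrt N$. A simple pole on the unit
circle, where the controller, noise model, and reference spectrum are finite and
nonzero, is estimated at the faster rate $\sqrt{nN}$.
\end{abstract}

\section{Introduction}

Among the model structures used with the prediction error method \cite{ljung},
autoregressive exogenous (ARX) models have the advantage of being estimated by
least squares. With a high enough order they approximate any stable predictor
\cite{lw}, and for this reason they are the first step of several methods for
obtaining low-order models, e.g., \cite{wnsf}. The statistical theory, from
\cite{lw} to the recent work \cite{lwm}, assumes that the predictor has summable
coefficients.

The true predictor is not stable when the plant has an unstable pole that the
noise model lacks. Galrinho, Everitt, and Hjalmarsson \cite{geh} showed that the
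infinite-order ARX model then acquires an all-pass factor, which also appears in
the modified model structures of \cite{fl}. Their theorem is for scalar systems
with a stable and inversely stable noise model, and it excludes poles on the
unit circle. Thus, it does not cover an integrator or an undamped oscillator
observed in sensor noise. Such poles cannot be mirrored into the unit disc. They
also make the spectrum of the data singular, so the covariance matrix of the
regressors degenerates as the order grows.

In this paper, we remove these restrictions and make three contributions. First,
for multivariable rational systems under stabilizing linear feedback, we derive
the limit of the ARX model together with the leading term of the error at finite
order. Second, we show how the plant and, if it is minimum phase, the noise
model are retrieved. Third, for scalar Gaussian systems, we find the
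distribution of the estimates of simple poles on and outside the unit circle
when the order grows at a suitable rate with the sample size. For poles outside
the circle, a finite limiting variance is known when the sample size tends to
infinity first \cite{mh}, and the joint limit was left open in
\cite[Section~4]{geh}. For unshared poles on the circle, under a nondegeneracy
condition, we find that the asymptotic variance \emph{decreases} with the order.

Some ingredients have counterparts in filtering and time series. The limiting
residual covariance corresponds to the strong solution of a Riccati equation
\cite{cgs,dgg}; see \cite{rqm} for recent stability results on the associated
Kalman filter. For a scalar time series with spectral zeros, the order $1/n$ of
the excess prediction error is classical \cite{is}, and the sum of squared
multiplicities is the exponent in Widom's determinant formula \cite{widom}. A
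matrix expansion is given in \cite{ikp} for fractional processes with one memory
parameter in $(-1/2,1/2)$. To our knowledge, the closed-loop matrix expansion
below, in which each mode has its own multiplicity and direction, and the
distribution of the unit-circle poles are new.

\section{Problem Statement}

Let the input $u_t$ and output $y_t$, which may be vectors, obey
\begin{equation}\label{eq:sys}
y_t=G(q)u_t+H(q)e_t,\qquad u_t=r_t-K(q)y_t ,
\end{equation}
where $q^{-1}$ is the delay operator. The matrices $G$, $H$, and $K$ are real,
rational, and proper, with $G(\infty)=0$ and $H(\infty)=I$. The noise $e_t$ is
white with zero mean and covariance $\Lambda>0$. The reference $r_t$ is
wide-sense stationary with zero mean and is uncorrelated with the noise at all
lags. It may be identically zero.

Take minimal realizations
\[
[\,H^{-1}G\;\;\; I-H^{-1}\,]=\sC(qI-\sF)^{-1}[\,\sB\;\;\sM\,],\qquad
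K=\sD_K+\sC_K(qI-\sA_K)^{-1}\sB_K .
\]
Then \eqref{eq:sys} stands for
\begin{equation}\label{eq:ss}
\begin{aligned}
x_{t+1}&=\sF x_t+\sB u_t+\sM y_t, & y_t&=\sC x_t+e_t,\\
\xi_{t+1}&=\sA_K\xi_t+\sB_Ky_t, & u_t&=r_t-\sC_K\xi_t-\sD_Ky_t .
\end{aligned}
\end{equation}
The noise enters the closed-loop state $(x_t,\xi_t)$ through $\sE$, and the
state matrix is $\Acl$, where
\begin{equation}\label{eq:acl}
\Acl=\sA_0+\sE\,[\,\sC\;\;0\,],\qquad
\sA_0=\begin{bmatrix}\sF&-\sB\sC_K\\0&\sA_K\end{bmatrix},\qquad
\sE=\begin{bmatrix}\sM-\sB\sD_K\\ \sB_K\end{bmatrix}.
\end{equation}
Throughout, we assume that all eigenvalues of $\Acl$ lie inside the unit circle
and that the data are the stationary solution of \eqref{eq:ss}. Nothing else is
assumed about the poles and zeros of $G$, $H$, and $K$.

We call the eigenvalues of $\sF$ the \emph{predictor poles}. Let
$p_1,\dots,p_m$ be those outside the unit circle, listed with multiplicity, and
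let $\cZ$ be the set of those on the circle. Let $\mu$ be the sum of the squared
sizes of the Jordan blocks of $\sF$ with eigenvalue in $\cZ$. If $H$ is stable
and inversely stable, these are simply the poles of $G$ on and outside the
circle.

The ARX model of order $n$ and its cost function are
\begin{equation}\label{eq:arx}
A(q)=I+\sum_{k=1}^n a_kq^{-k},\qquad B(q)=\sum_{k=1}^n b_kq^{-k},\qquad
J=\E\,|Ay_t-Bu_t|^2 .
\end{equation}
Let $A_n,B_n$ be minimizers. The residual $\eps^n_t=A_ny_t-B_nu_t$ is the error
in projecting $y_t$ on the last $n$ inputs and outputs, so it is unique. We
denote its covariance by $\Sigma_n$.

For a scalar system with $H$ stable and inversely stable and $\cZ=\emptyset$,
Theorem~2 of \cite{geh} gives the infinite-order minimizers and the minimum as
\begin{equation}\label{eq:old}
\bar A=\frac1H\prod_{k=1}^m\frac{1-p_kq^{-1}}{1-p_k^{-1}q^{-1}},\qquad
\bar B=\bar AG,\qquad J^\star=\Lambda\prod_{k=1}^m|p_k|^2 .
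\end{equation}
We seek $A_n$, $B_n$, and $\Sigma_n$ for the general system \eqref{eq:sys}.

In what follows, polynomials are in $q^{-1}$, and $\|f\|$ is the $\ell_2$ norm of
the coefficients of a filter $f$. Spectra are normalized so that unit white
noise has spectrum one. The constant $C$, the sufficiently large integer $\nu$,
and the constants in $O(\cdot)$ may depend on the system, controller, and
reference, but not on the order or the sample size.

\section{ARX Minimizer for Arbitrary Pole Locations}

We begin by mirroring the predictor poles that lie outside the circle. The
construction is the standard one behind the strong Riccati solution
\cite{cgs,dgg}, and we prove the form that we need. Let the columns of $T$ be a
real basis of the invariant subspace of $\sF$ for $p_1,\dots,p_m$. Write
$\sF T=T\sF_a$ and $\sC_a=\sC T$, and define
\begin{gather*}
X^{-1}=\sum_{k\ge1}(\sF_a^{-k})^\top\sC_a^\top\Lambda^{-1}\sC_a\sF_a^{-k},\qquad
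\Sigma=\Lambda+\sC_aX\sC_a^\top,\qquad \sL=\sF_aX\sC_a^\top\Sigma^{-1},\\
U(q)=I-\sC_a(qI-\sF_a+\sL\sC_a)^{-1}\sL,\qquad
\bF=\sF-T\sL\sC,\qquad \bM=\sM+T\sL .
\end{gather*}
The series is positive definite by observability. If $m=0$, then $U=I$,
$\Sigma=\Lambda$, $\bF=\sF$, and $\bM=\sM$.

\begin{prop}\label{prop}
The filter $U$ is stable, $\eps_t:=U(q)e_t$ is white with covariance $\Sigma$,
and
\begin{equation}\label{eq:det}
\det U=\prod_{k}\frac{1-p_kq^{-1}}{1-p_k^{-1}q^{-1}},\qquad
\det\Sigma=\det\Lambda\prod_k|p_k|^2 .
\end{equation}
The data satisfy \eqref{eq:ss}, with the same $\Acl$, when $(x,e,\sF,\sM)$ is
replaced by $(\bar x,\eps,\bF,\bM)$ for a stationary state $\bar x$. The pair
$(\sC,\bF)$ is observable. The matrix $\bF$ has no eigenvalues outside the
circle and has the same Jordan blocks as $\sF$ on it. Finally,
\begin{equation}\label{eq:bar}
\bar A:=UH^{-1}=I-\sC(qI-\bF)^{-1}\bM,\qquad
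\bar B:=UH^{-1}G=\sC(qI-\bF)^{-1}\sB .
\end{equation}
\end{prop}

\begin{proof}
The series satisfies
$\sF_a^\top X^{-1}\sF_a=X^{-1}+\sC_a^\top\Lambda^{-1}\sC_a$. Taking determinants
gives the second part of \eqref{eq:det}. Taking inverses gives
$\sF_a^{-1}X\sF_a^{-\top}=X-X\sC_a^\top\Sigma^{-1}\sC_aX$. With
$\sF_*=\sF_a-\sL\sC_a$, it follows that
\[
\sF_*=X\sF_a^{-\top}X^{-1},\qquad
X=\sF_aX\sF_a^\top-\sL\Sigma\sL^\top=\sF_*X\sF_*^\top+\sL\Lambda\sL^\top .
\]
So $\sF_*$ has the eigenvalues $1/p_k$, and
$\det U=\det(qI-\sF_a)/\det(qI-\sF_*)$ is as stated. The stationary solution of
$d_{t+1}=\sF_*d_t-\sL e_t$ has covariance $X$. Moreover, $\eps_t=\sC_ad_t+e_t$
and $d_{t+1}=\sF_ad_t-\sL\eps_t$. Hence $\eps_t$ has covariance $\Sigma$, and
$\E\,d_{t+1}\eps_t^\top=\sF_aX\sC_a^\top-\sL\Sigma=0$. Later values of $\eps$
are linear in $d_{t+1},e_{t+1},e_{t+2},\dots$, so $\eps$ is white.

For $\bar x_t=x_t-Td_t$, substitution gives $y_t=\sC\bar x_t+\eps_t$ and
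$\bar x_{t+1}=\bF\bar x_t+\sB u_t+\bM y_t$. Since $\bF+\bM\sC=\sF+\sM\sC$, the
matrix $\Acl$ is unchanged. Output injection preserves observability. The matrix
$\bF$ acts as $\sF_*$ on the range of $T$ and as $\sF$ on the quotient by that
range, which gives the statements on its eigenvalues. Lastly,
$U=I-\sC(qI-\bF)^{-1}T\sL$ implies $U\sC(qI-\sF)^{-1}=\sC(qI-\bF)^{-1}$, and
\eqref{eq:bar} follows.
\end{proof}

The poles on the circle require some further definitions. For $\zeta\in\cZ$ and
$j\ge1$, let $\Pi_{\zeta,j}$ be the projector onto
\[
\mathcal Y_{\zeta,j}=\sC(\bF-\zeta I)^{j-1}\ker(\bF-\zeta I)^j
\]
that is orthogonal in the inner product $v^*\Sigma^{-1}v'$. This subspace
consists of the output directions of the Jordan blocks at $\zeta$ of size at
least $j$. With $P_j$ the Legendre polynomials, $P_j(1)=1$, put
\begin{align}
\Delta&=\sum_{\zeta\in\cZ}\sum_{j\ge1}(2j-1)\Pi_{\zeta,j},\notag\\
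W_n(q)&=I-\frac1n\sum_{l=1}^n\sum_{\zeta\in\cZ}\sum_{j\ge1}
(2j-1)P_{j-1}\Big(1-\frac{2l}n\Big)\Pi_{\zeta,j}\,\zeta^lq^{-l}.\label{eq:W}
\end{align}
The coefficients of $W_n$ are real, their $\ell_1$ norm is bounded in $n$, and
$\|W_n-I\|=O(n^{-1/2})$. For a scalar plant with one integrator and no other
predictor pole on the circle, $W_n=1-(q^{-1}+\dots+q^{-n})/n$, a notch at
frequency zero. Fix also a number $\rho<1$ larger than the modulus of every
eigenvalue of $\bF$ inside the circle.

We can now state the main theorem.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:sys}, with a stable closed loop, as $n\to\infty$.
\begin{enumerate}
\item[(i)] For every reference,
\begin{gather}
\E\,|A_ny_t-B_nu_t-W_n(q)\eps_t|^2=O(n^{-2}),\label{eq:res}\\
\Sigma_n=\Big(I+\frac\Delta n\Big)\Sigma+O(n^{-2}),\qquad
\det\Sigma_n=\det\Lambda\prod_k|p_k|^2\,\Big(1+\frac\mu n+O(n^{-2})\Big).
\label{eq:cov}
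\end{gather}
If $\cZ$ is empty, then $W_n=I$, $\Delta=0$, and the remainders are
$O(\rho^{2n})$.
\item[(ii)] Suppose that $r_t$ has a spectrum $\Phi_r\ge\delta I$ with
$\delta>0$. Then the minimizers are unique, and
\[
A_n(z)=\bar A(z)+O(n^{-1/2}),\qquad B_n(z)=\bar B(z)+O(n^{-1/2})
\]
uniformly on every closed subset of $\{|z|\ge1\}$ that avoids $\cZ$ and the
unit-circle poles of $K$. The infimum of $J$ over all orders is $\tr\Sigma$. It
is attained by a model with absolutely summable coefficients if and only if
$\cZ$ is empty, and then only by $\bar A,\bar B$.
\end{enumerate}
\end{thm}

Two elementary estimates are used repeatedly. First, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{l=l_1}^{l_2}z^l\phi(l/n)=O(1),\qquad 0\le l_1\le l_2\le n,
\end{equation}
uniformly for $|z|\le1$ bounded away from $1$ and for $\phi$ and its derivative
bounded on $[0,1]$. Second, let $\chi$ be a fixed polynomial with
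$\chi(\infty)=1$ and all roots inside the circle. If $\chi f$ is a polynomial of
degree at most $n+\nu$, then the Cauchy--Schwarz inequality for its coefficients
gives, for large $n$,
\begin{equation}\label{eq:nik}
|f(z)|\le C\sqrt n\,\|f\|,\qquad |z|\ge e^{-1/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the representation in Proposition~\ref{prop}, also in \eqref{eq:acl}. By
stationarity, it suffices to predict $y_n$ from the data at times
$0,\dots,n-1$.

\emph{Step 1: removing the feedback.} Define
\begin{align*}
\tilde y_k&=y_k-\sum_{j=0}^{k-1}\sC\bF^{k-1-j}(\sB u_j+\bM y_j)
 =\sC\bF^k\bar x_0+\eps_k,\\
\tilde u_k&=u_k+\sD_Ky_k+\sum_{j=0}^{k-1}\sC_K\sA_K^{k-1-j}\sB_Ky_j
 =r_k-\sC_K\sA_K^k\xi_0 .
\end{align*}
This transformation is triangular with unit diagonal. Therefore
$(\tilde y_k,\tilde u_k)_{0\le k<n}$ spans the same space as the regressors, and
$y_n-\tilde y_n$ belongs to that space. Because $\Acl$ is stable, the $\eps_k$
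with $k\ge0$ are uncorrelated with $\bar x_0$ and $\xi_0$, and hence with every
$\tilde u_j$. Let $\tilde x$ be the residual of $\bar x_0$ after projection on
$\tilde u_0,\dots,\tilde u_{n-1}$. Then $\eps^n_n$ is the error in predicting
$\sC\bF^n\tilde x+\eps_n$ from $\sC\bF^k\tilde x+\eps_k$, $0\le k<n$.

\emph{Step 2: the controller reveals only bounded information.} Choose complex
coordinates in which $\bF=\diag(\sF_s,\sF_o)$, with the eigenvalues of $\sF_s$
inside the circle and those of $\sF_o$ on it. Partition
$\sC=[\,\sC_s\;\sC_o\,]$, $\bar x_0=(x_s,x_o)$, and
$\tilde x=(\tilde x_s,\tilde x_o)$ accordingly. Let $\mathcal N$ be the sum of
the span of $(x_s,\xi_0)$ and the closed span of all $r_t$.

We claim that $v_o^*x_o\in\mathcal N$ only if $v_o=0$. Indeed, in that case
there is a row vector $v^*=[\,v_s^*\;v_o^*\;v_K^*\,]$ whose product with
$(\bar x_0,\xi_0)$ lies in the closed span of $r$. This product is uncorrelated
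with $\eps_{-1-k}$, so $v^*\Acl^k\sE=0$ for all $k\ge0$. By \eqref{eq:acl} and
induction, $v^*\Acl^k=v^*\sA_0^k$. The left side tends to zero, and the middle
block of the right side is $v_o^*\sF_o^k$. All eigenvalues of $\sF_o$ have
modulus one, so $v_o=0$.

Thus, the residual of $x_o$ after projection on $\mathcal N$ has a positive
definite covariance, which does not depend on $n$. Since $\mathcal N$ contains
$x_s$ and all $\tilde u_k$, this covariance is a lower bound for that of the
residual of $\tilde x_o$ after projection on $\tilde x_s$. Write
$\tilde x_s=V\theta_s$, where $\theta_s$ is an orthonormal basis of the span of
$\tilde x_s$, and put $\theta=(\theta_s,\tilde x_o)$. The covariance of
$\tilde x$ is at most that of $\bar x_0$. Consequently, $V$,
$Q:=(\E\,\theta\theta^*)^{-1}$, and $Q^{-1}$ are bounded uniformly in $n$.

Now $\sC\bF^k\tilde x=h_k\theta$ with
$h_k=[\,\sC_s\sF_s^kV\;\;\sC_o\sF_o^k\,]$. With
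$\cI=Q+\sum_{k=0}^{n-1}h_k^*\Sigma^{-1}h_k$, the formulas for linear
least-squares estimation of $\theta$ give
\begin{equation}\label{eq:exact}
\eps^n_n=\eps_n+h_n\cI^{-1}\Big(Q\theta-\sum_{k=0}^{n-1}h_k^*\Sigma^{-1}\eps_k\Big),
\qquad \Sigma_n=\Sigma+h_n\cI^{-1}h_n^* .
\end{equation}
If $\cZ$ is empty, then $h_n=O(\rho^n)$ and $\cI^{-1}\le Q^{-1}$, which proves
(i) in that case.

\emph{Step 3: scaling the unit-circle modes.} As a basis for these modes, take
Jordan chains $v_1,v_2,\dots$ with $\bF v_j=\zeta(v_j+v_{j-1})$ and $v_0=0$. By
observability, the vectors $\sC v_1$ of the chains at one $\zeta$ are linearly
independent. Those from chains of length at least $j$ form a basis of
$\mathcal Y_{\zeta,j}$. In particular, $\tr\Delta=\mu$, since
$1+3+\dots+(2j-1)=j^2$. We have
\[
\sC\bF^kv_j=\zeta^k\sum_{i=0}^{j-1}\binom ki\sC v_{j-i}.
\]
Let $D$ be diagonal, with entry $1$ for each component of $\theta_s$ and entry
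$n^{j-1/2}/(j-1)!$ for each $v_j$. Uniformly for $0\le k\le n$,
\begin{equation}\label{eq:hk}
h_kD^{-1}=\big[\,O(\rho^k)\;\;\;\; n^{-1/2}\big(f_k+O(n^{-1})\big)\,\big],
\end{equation}
where the column of $f_k$ for $v_j$ is $\zeta^k(k/n)^{j-1}\sC v_1$.

By Riemann sums and \eqref{eq:abel},
$n^{-1}\sum_{k<n}f_k^*\Sigma^{-1}f_k=\cG+O(n^{-1})$, where $\cG$ is block
diagonal over $\zeta\in\cZ$. Its block at $\zeta$ is the Gram matrix of the
functions $\tau^{j-1}\sC v_1$ on $[0,1]$ with weight $\Sigma^{-1}$, so $\cG>0$.
Using Step 2 and then block inversion,
\[
D^{-1}\cI D^{-1}=\begin{bmatrix}\cI_s&O(n^{-1/2})\\O(n^{-1/2})&\cG+O(n^{-1})\end{bmatrix},
\qquad
D\cI^{-1}D=\begin{bmatrix}O(1)&O(n^{-1/2})\\O(n^{-1/2})&\cG^{-1}+O(n^{-1})\end{bmatrix},
\]
where $\cI_s$ and $\cI_s^{-1}$ are bounded. Together with \eqref{eq:hk}, this
gives
$h_n\cI^{-1}D=[\,O(n^{-1})\;\;\;n^{-1/2}(f_n\cG^{-1}+O(n^{-1}))\,]$. Hence, for
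$0\le k\le n$,
\begin{equation}\label{eq:kern}
h_n\cI^{-1}=O(n^{-1}),\qquad
h_n\cI^{-1}h_k^*=\frac1nf_n\cG^{-1}f_k^*+O\big(n^{-2}+n^{-1}\rho^k\big).
\end{equation}

The product $f_n\cG^{-1}f_k^*$ is unchanged if, within each chain, the monomials
$\tau^{j-1}$ are replaced by $P_{j-1}(2\tau-1)$, a device familiar from
polynomial smoothing \cite{morrison}. These polynomials are orthogonal on
$[0,1]$, with squared norms $1/(2j-1)$. Therefore,
\begin{equation}\label{eq:leg}
f_n\cG^{-1}f_k^*\Sigma^{-1}
=\sum_{\zeta\in\cZ}\sum_{j\ge1}(2j-1)\zeta^{n-k}P_{j-1}(2k/n-1)\Pi_{\zeta,j}.
\end{equation}
Insert \eqref{eq:kern} and \eqref{eq:leg} in \eqref{eq:exact}. The case $k=n$,
with \eqref{eq:det} and $\tr\Delta=\mu$, gives \eqref{eq:cov}. With $l=n-k$, the
leading terms of $\eps^n_n$ are $W_n(q)\eps_n$. The term in $\theta$ has mean
square $O(n^{-2})$. Since $\eps$ is white, the other remainders have mean square
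$O\big(\sum_{k<n}(n^{-2}+n^{-1}\rho^k)^2\big)=O(n^{-2})$. This proves
\eqref{eq:res}.

\emph{Step 4: the polynomials.} Let $\cT$ be the closed-loop transfer matrix
from $(\eps,r)$ to $(y,u)$, and let
$E_n=[\,A_n\;\;{-B_n}\,]\cT-[\,W_n\;\;0\,]$. By \eqref{eq:ss} and
\eqref{eq:bar},
\[
\cT^{-1}=\begin{bmatrix}\bar A&-\bar B\\K&I\end{bmatrix},\qquad
[\,A_n\;\;{-B_n}\,]=W_n[\,\bar A\;\;{-\bar B}\,]+E_n\cT^{-1}.
\]
When $\Phi_r\ge\delta I$, a residual determines its transfer function from
$(\eps,r)$, so the minimizers are unique. Also, \eqref{eq:res} gives
$\|E_n\|=O(n^{-1})$. Applying \eqref{eq:nik} with $\chi=\det(I-q^{-1}\Acl)$
yields $E_n=O(n^{-1/2})$ on $|z|\ge1$. Away from $\cZ$, \eqref{eq:abel} gives
$W_n-I=O(n^{-1})$. This proves the stated bound away from $\cZ$ and the poles of
$K$. At poles of $K$ outside the circle, it follows from the maximum principle,
because $A_n-\bar A$ and $B_n-\bar B$ are analytic there.

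Finally, \eqref{eq:res} shows that $\eps^n_t\to\eps_t$ in mean square. Thus,
$\eps_t$ is the error in projecting $y_t$ on the infinite past, and
$\inf J=\tr\Sigma$. A model with summable coefficients attains this value
exactly when its residual is $\eps_t$, that is, when it equals $\bar A,\bar B$.
Both $U$ and $U^{-1}$ are bounded on the circle. By \eqref{eq:bar} and the
minimality of the realization of the predictor, $\bar A$ and $\bar B$ are
therefore stable exactly when $\cZ$ is empty.
\end{proof}

In the setting of \cite{geh}, $U$ is the scalar all-pass filter in
\eqref{eq:det}, and the theorem gives back \eqref{eq:old}. Observe that neither
$W_n$ nor $\Delta$ depends on the controller or the reference. No choice of
experiment within \eqref{eq:sys} can therefore change the $1/n$ term. The true
system is retrieved as follows.

\begin{cor}\label{cor}
The plant is $G=\bar A^{-1}\bar B$. Suppose that $H$ and $H^{-1}$ have no poles
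in $|z|>1$. Then $p_1,\dots,p_m$ are the zeros of $\det\bar A$ in $|z|>1$, and
$(H,\Lambda)$ is the only real rational pair with this property,
$H(\infty)=I$, and
\[
H\Lambda H^*=\bar A^{-1}\Sigma\bar A^{-*}\quad\text{on }|z|=1 .
\]
Moreover,
$\det\Lambda=\det\Sigma_n\big/\big[(1+\mu/n)\prod_k|p_k|^2\big]+O(n^{-2})$.
\end{cor}

\begin{proof}
Apart from uniqueness, the statements follow from \eqref{eq:det},
\eqref{eq:bar}, \eqref{eq:cov}, and $U\Lambda U^*=\Sigma$. Uniqueness is the
usual argument for spectral factors. If $(H_1,\Lambda_1)$ is another such pair,
then $Y=\Lambda_1^{-1/2}H_1^{-1}H\Lambda^{1/2}$ is unitary on the circle, and
neither $Y$ nor $Y^{-1}$ has poles outside it. As $Y(z)=Y(1/z)^{-\top}$, the
function $Y$ has no poles at all and is constant. Hence $H_1=H$ and
$\Lambda_1=\Lambda$.
\end{proof}

\section{Practical Aspects}

We now turn to estimation from $N$ samples. In this section, the system is
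scalar, and $e$ and $r$ are independent and Gaussian. The spectrum $\Phi_r$ is
rational and not identically zero. We write $\lambda=\Lambda$ and
$\sigma^2=\Sigma$. Let $\hat A,\hat B$ of order $n$ minimize
$N^{-1}\sum_{t=1}^N(Ay_t-Bu_t)^2$, and let $\hat J$ be the minimum.

Write $K=K_N/K_D$ with $K_D=\det(I-q^{-1}\sA_K)$. By spectral factorization,
$K_Dr_t=R(q)w_t$, where $w$ is Gaussian white noise with unit variance,
independent of $\eps$. Here $R=R_N/R_D$ is stable, $R_D(\infty)=1$, and $R_N$
has no roots in $|z|>1$ or at infinity. Put $\kappa=K_N/R$, so that
$|\kappa|^2=|K|^2/\Phi_r$ on the circle.

\begin{thm}\label{thm:clt}
Under the assumptions of this section, let $N\to\infty$ with $n^2/N\to0$ and
$N/n^3\to0$. If $\cZ$ is empty, the last condition can be replaced by
$N\rho^{2n}\to0$. Let $p$ be a simple pole of $G$, and let $\hat p$ be a root of
$\hat A$ closest to $p$.
\begin{enumerate}
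\item[(i)] If $|p|>1$, then $\sqrt N(\hat p-p)$ converges in distribution to
$\kappa(p)Z/\bar A'(p)$, where $Z$ is zero-mean Gaussian with
$\E|Z|^2=\sigma^2/(|p|^2-1)$ and $\E Z^2=\sigma^2/(p^2-1)$.
\item[(ii)] Let $|p|=1$, and suppose that $H$, $K$, and $\Phi_r$ are finite and
nonzero at $p$. Then $\sqrt{nN}(\hat p-p)$ converges in distribution to a
zero-mean Gaussian variable with variance
\begin{equation}\label{eq:var}
\frac83\,\frac{\lambda|H(p)K(p)|^2}{\Phi_r(p)} .
\end{equation}
The limit is real if $p=\pm1$ and circularly symmetric otherwise.
\item[(iii)] If $H$ and $H^{-1}$ have no poles in $|z|>1$ and the $p_k$ are
distinct, then
\[
\hat\lambda:=\frac{\hat J}{(1+\mu/n)\prod_k|\hat p_k|^2}=\lambda+O_p(N^{-1/2}).
\]
\end{enumerate}
\end{thm}

The proof linearizes the estimate, as is customary for long autoregressions
\cite{berk,lw}. The usual lower bound on the covariance of the regressors is not
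available here, so we work with an orthonormal basis of their span.

\begin{proof}
\emph{Step 1: a change of variables.} Let $c=\det(I-q^{-1}\bF)$, $a=c\bar A$,
and $b=c\bar B$. These are polynomials, and
\[
ay_t-bu_t=c\eps_t,\qquad K_Ny_t+K_Du_t=Rw_t .
\]
The determinant of this system is $\chi_0=aK_D+bK_N=\det(I-q^{-1}\Acl)$.
Solving it shows that, for any polynomials $A$ and $B$,
\begin{equation}\label{eq:ab}
Ay_t-Bu_t=\alpha\eps_t+\beta w_t,\qquad
\alpha=\frac{c(AK_D+BK_N)}{\chi_0},\qquad \beta=\frac{R(Ab-Ba)}{\chi_0}.
\end{equation}
For degrees at most $n$, inequality \eqref{eq:nik} applies to $\alpha$ and
$\beta$ with $\chi=R_D\chi_0$. Since $G=b/a$ and $\chi_0(p)\ne0$, the pole $p$
is a simple root of $a$. In both (i) and (ii), $R(p)\neq0$. From \eqref{eq:ab},
\begin{equation}\label{eq:A}
A=\alpha\bar A+\beta\kappa,\qquad A(p)=\kappa(p)\beta(p).
\end{equation}

Let $\alpha_n,\beta_n$ correspond to $A_n,B_n$, and $\hat\alpha,\hat\beta$ to
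$\hat A,\hat B$. By Theorem~\ref{thm:main}(i),
\begin{equation}\label{eq:small}
\|\alpha_n-W_n\|+\|\beta_n\|=O(n^{-1}),
\end{equation}
with $O(\rho^n)$ if $\cZ$ is empty. By \eqref{eq:nik}, the spectrum of
$\eps^n-W_n\eps$ is uniformly $O(n^{-1})$, and that of $\eps^n$ is uniformly
bounded.

\emph{Step 2: linearization.} By \eqref{eq:ab}, the $2n$ regressors are linearly
independent. Let $\psi_t$ be an orthonormalized regression vector, with
components $\alpha^{(i)}\eps_t+\beta^{(i)}w_t$. Applying \eqref{eq:nik} to all
linear combinations of the components gives
$\sum_i(\sigma^2|\alpha^{(i)}|^2+|\beta^{(i)}|^2)\le Cn$ on the circle. That is,
the spectrum of $\psi$ has trace at most $Cn$.

For jointly stationary real zero-mean Gaussian processes $\varphi_t$ (a vector)
and $\eta_t$ (a scalar),
\begin{equation}\label{eq:gauss}
\sum_i\Var\Big(\frac1N\sum_{t=1}^N\varphi_{i,t}\eta_t\Big)
\le\frac2N\,\E\eta_t^2\,\sup_\omega\tr\Phi_\varphi(\omega).
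\end{equation}
Indeed, by the formula for the variance of a Gaussian quadratic form, the $i$th
term is at most $2N^{-2}\tr(\Gamma_{\varphi_i}\Gamma_\eta)$, where $\Gamma$
denotes an $N\times N$ covariance matrix. The norm of $\sum_i\Gamma_{\varphi_i}$
is at most the supremum in \eqref{eq:gauss}.

Let $g=N^{-1}\sum_t\psi_t\eps^n_t$, which has zero mean, and
$\hat P=N^{-1}\sum_t\psi_t\psi_t^\top$. For a deterministic complex vector
$\ell$, \eqref{eq:gauss} gives
\[
\E|g|^2\le \frac{Cn}N,\qquad
\E|(\hat P-I)\ell|^2\le\frac{Cn}N|\ell|^2,\qquad
\E\|\hat P-I\|_F^2\le\frac{Cn^2}N\to0 .
\]
The fitted residual is $\eps^n_t-\hat\theta^\top\psi_t$ with
$\hat\theta=\hat P^{-1}g$. As $\hat\theta=g-(\hat P-I)\hat\theta$, we obtain
\begin{equation}\label{eq:lin}
|\hat\theta|=O_p(\sqrt{n/N}),\qquad
\ell^\top\hat\theta=\ell^\top g+O_p(|\ell|n/N).
\end{equation}

\emph{Step 3: evaluation at $p$.} Put $h^\circ=\sum_{k=1}^np^{-k}q^{-k}$,
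$\tau=\|h^\circ\|$, and $\langle\beta,h\rangle=\sum_k\beta_kh_k$, where the
subscript $k$ denotes a coefficient. We construct a strictly proper polynomial
$h$, divisible by $R_N$ and of degree at most $n-\nu$, with
\begin{equation}\label{eq:h}
\|h-h^\circ\|\le C\tau n^{-1/2}.
\end{equation}
If $|p|=1$, take $h=R_N(q)\sum_{k=1}^{n-2\nu}p^{-k}q^{-k}/R_N(1/p)$. Its
coefficients are bounded, and all but a bounded number equal those of $h^\circ$.
Since $\tau=\sqrt n$, \eqref{eq:h} holds. If $|p|>1$, take
\[
h=\sum_{k=1}^{\lfloor n/2\rfloor}p^{-k}q^{-k}\,
\prod_{z_i}\Big(1-\frac1l\sum_{k=1}^lz_i^kq^{-k}\Big),\qquad
l=\lfloor n/(4\nu)\rfloor,
\]
where $z_i$ runs over the roots of $R_N$, with multiplicity. Each factor in the
product vanishes at $z_i$, is bounded by $2$ on the circle, and is within
$l^{-1/2}$ of $1$ in norm. This gives \eqref{eq:h}.

Because $R_Nw_t=R_D(K_Ny_t+K_Du_t)$, the variable $h(q)w_t$ is a linear
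combination of the regressors. Next, let $\beta$ arise in \eqref{eq:ab} from
polynomials of degree at most $n$ with $B(\infty)=0$. Then $\beta$ is strictly
proper, and $\chi\beta$ has degree at most $n+\nu$. Hence
$|\beta_k|\le C\|\beta\|\rho_1^{k-n}$ for $k>n$ and a fixed $\rho_1<1$. Summing
this tail and using \eqref{eq:h}, we find in both cases that
\begin{equation}\label{eq:rep}
|\beta(p)-\langle\beta,h\rangle|\le C\tau n^{-1/2}\|\beta\| .
\end{equation}
The residual $\eps^n_t$ is orthogonal to the regressors, so
$\langle\beta_n,h\rangle=0$. By \eqref{eq:small}, \eqref{eq:rep}, and the
condition on $N/n^3$ or $N\rho^{2n}$,
\begin{equation}\label{eq:bias}
\beta_n(p)=o(\tau N^{-1/2}).
\end{equation}

Let $\ell_i=\beta^{(i)}(p)$ and $\tilde\ell_i=\langle\beta^{(i)},h\rangle$. Then
$\hat\beta(p)=\beta_n(p)-\ell^\top\hat\theta$ and
$\tilde\ell^\top\psi_t=h(q)w_t$. Applying \eqref{eq:rep} to linear combinations
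of the $\beta^{(i)}$ gives $|\ell-\tilde\ell|\le C\tau n^{-1/2}$, and in
particular $|\ell|\le C\tau$. By \eqref{eq:lin},
\[
\ell^\top\hat\theta=\frac1N\sum_{t=1}^N\eps^n_t\,\ell^\top\psi_t+o_p(\tau N^{-1/2}).
\]
In this sum, replace $\ell^\top\psi_t$ by $hw_t$, then $\eps^n_t$ by
$W_n\eps_t$, and then $h$ by $h^\circ$. All four sums have zero mean. By
\eqref{eq:gauss}, with the factor that contains $\eps$ as $\varphi$, each
difference has variance $O(\tau^2/(nN))$. Therefore,
\begin{equation}\label{eq:ZN}
-\frac{\sqrt N}\tau\hat\beta(p)=Z_N+o_p(1),\qquad
Z_N=\frac1{\tau\sqrt N}\sum_{t=1}^N[W_n\eps_t][h^\circ w_t].
\end{equation}

\emph{Step 4: the limit of $Z_N$.} Fix $s\in\mathbb C$ and let
$\eta_t=\re(s\,h^\circ w_t)/\tau$, which has bounded variance and spectrum at
most $Cn$. Given $w$, the variable $\re(sZ_N)$ is zero-mean Gaussian with
variance $v_N=N^{-1}\eta^\top\Gamma\eta$. Here $\Gamma$ is the covariance matrix
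of $(W_n\eps_t)_{t=1}^N$, and it has bounded norm. Thus,
\[
\Var v_N\le2N^{-2}\|\Gamma\|^2\|\Gamma_\eta\|\tr\Gamma_\eta=O(n/N).
\]
The autocovariances of $W_n\eps$ have a bounded absolute sum and vanish beyond
lag $n$. With $\gamma_k$ the coefficients of $W_nh^\circ$, it follows that
\[
\E v_N=\sigma^2\tau^{-2}\sum_k[\re(s\gamma_k)]^2+O(n/N).
\]
So $Z_N$ converges in distribution to a zero-mean Gaussian $Z_\infty$ with
$\E|Z_\infty|^2=\lim\sigma^2\tau^{-2}\sum_k|\gamma_k|^2$ and
$\E Z_\infty^2=\lim\sigma^2\tau^{-2}\sum_k\gamma_k^2$, provided these limits
exist.

If $|p|>1$, then $h^\circ$ is uniformly bounded on the circle, so
$\|W_nh^\circ-h^\circ\|\to0$. Hence $\tau Z_N$ converges to the variable $Z$ in
(i).

In case (ii), $\bar A=U/H$ is finite and nonzero at $p$, so $c=a/\bar A$ has a
simple root there. Thus $p$ and $\bar p$ belong to $\cZ$, and each contributes
only the term $j=1$, with $\Pi=1$, to \eqref{eq:W}. In the convolution of $W_n$
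with $h^\circ$, the terms with $\zeta\ne\bar p$ are $O(n^{-1})$ by
\eqref{eq:abel}. Counting the terms with $\zeta=\bar p$ gives, for
$1\le k\le2n$,
\[
\gamma_k=p^{-k}\phi(k/n)+O(n^{-1}),\qquad
\phi(x)=\begin{cases}1-x,&0\le x\le1,\\ x-2,&1<x\le2,\end{cases}
\]
and the other coefficients vanish. Since $\int_0^2\phi^2=2/3$, we get
$\E|Z_\infty|^2=2\sigma^2/3$. If $p=\pm1$, then $Z_\infty$ is real. Otherwise,
$\E Z_\infty^2=0$ by \eqref{eq:abel}.

\emph{Step 5: the roots.} By \eqref{eq:small} and \eqref{eq:lin},
$\|\hat\alpha-W_n\|+\|\hat\beta\|=O_p(n^{-1}+\sqrt{n/N})=o_p(n^{-1/2})$. By
\eqref{eq:nik} and \eqref{eq:A},
\begin{equation}\label{eq:unif}
\hat A=W_n\bar A+o_p(1)
\end{equation}
uniformly on any part of $|z|\ge e^{-1/n}$ where $\bar A$ and $\kappa$ are
bounded.

In case (i), \eqref{eq:unif} shows that $\hat A\to\bar A$ in probability,
uniformly on $|z|\ge1+\delta$ for each $\delta>0$. The zero of $\bar A$ at $p$
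is simple. By Rouch\'e's theorem and Cauchy's estimates, $\hat p\to p$ in
probability and
\[
0=\hat A(p)+[\bar A'(p)+o_p(1)](\hat p-p).
\]
Together with \eqref{eq:A} and \eqref{eq:ZN}, this proves (i).

In case (ii), put $z=pe^{s/n}$. By \eqref{eq:W} and \eqref{eq:abel}, uniformly
for $|s|\le1$,
\[
W_n(pe^{s/n})\to\Omega(s):=1-\frac{1-e^{-s}}s=\frac s2-\frac{s^2}{6}+\cdots .
\]
On this disc, $|\Omega(s)-s/2|\le(e-5/2)|s|$, so the only zero of $\Omega$ is
$s=0$. By \eqref{eq:unif} and Rouch\'e's theorem, with probability tending to
one $\hat A(pe^{s/n})$ has exactly one zero $\hat s$ in the disc. Moreover,
$\hat s\to0$ in probability, $\hat p=pe^{\hat s/n}$, and
$0=\hat A(p)+[\bar A(p)/2+o_p(1)]\hat s$. Therefore,
\begin{equation}\label{eq:root}
\sqrt{nN}(\hat p-p)=-\Big[\frac{2p}{\bar A(p)}+o_p(1)\Big]\sqrt{\frac Nn}\,\hat A(p),
\end{equation}
which converges in distribution to $2p\kappa(p)Z_\infty/\bar A(p)$. Now
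\eqref{eq:var} follows from $|\bar A(p)|^2=\sigma^2/(\lambda|H(p)|^2)$ and
$|\kappa(p)|^2=|K(p)|^2/\Phi_r(p)$.

For (iii), Step 2 and \eqref{eq:gauss} give
\[
\hat J=N^{-1}\sum_t(\eps^n_t)^2-g^\top\hat P^{-1}g=\Sigma_n+O_p(N^{-1/2}).
\]
The remainder in \eqref{eq:cov} is $o(N^{-1/2})$. The $p_k$ are simple poles of
$G$, so $\hat p_k-p_k=O_p(N^{-1/2})$ by (i), and the claim follows.
\end{proof}

Step 5 explains the faster rate in (ii). The error in $\hat A(p)$ has the size
$\sqrt{n/N}$ that is typical of high-order models, but the notch makes the slope
of $\hat A$ at $p$ proportional to $n$. Part (iii) shows why the factor
$1+\mu/n$ matters. Without it, the relative error in the noise variance is
asymptotic to $\mu/n$ when $\mu>0$, and this dominates $N^{-1/2}$. Using the
factor requires $\mu$ to be known, as it is when the number of integrators
follows from the physics of the plant.

\section{Examples}

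The numbers in this section are computed from the formulas above.

\subsection{Limit Properties of the ARX Model}

Let $G=q^{-1}/(1-q^{-1})$ and $H=K=1$, with $r$ and $e$ white with unit
variance. In the proof of Theorem~\ref{thm:main}, $\tilde u_k=r_k$, $h_k=1$, and
$Q=1/2$. Hence, exactly,
\begin{equation}\label{eq:ex}
\Sigma_n=1+\frac2{2n+1},\qquad A_n(q)=1-\frac2{2n+1}\sum_{l=1}^nq^{-l}.
\end{equation}
Here $\bar A=1$, whereas $A_n(1)=1/(2n+1)$. The points of $\cZ$ must therefore
be excluded in Theorem~\ref{thm:main}(ii). The uncorrected noise model $1/A_n$
has static gain $2n+1$ instead of $1$. Since $A_n$ has no roots outside the
circle, the all-pass correction of \cite{geh} leaves this error in place.

Next, let $G=(qI-\sF)^{-1}$, $H=\Lambda=I$, and $K=\sF$, with two outputs. Then
\[
\sF=\begin{bmatrix}1&0\\0&1\end{bmatrix}\ \text{gives}\
\Delta=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
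\sF=\begin{bmatrix}1&1\\0&1\end{bmatrix}\ \text{gives}\
\Delta=\begin{bmatrix}4&0\\0&0\end{bmatrix}.
\]
The two plants have the same poles and the same $\Sigma$. Yet integrators in
series cost twice as much as integrators in parallel, and to first order the
whole cost falls on one output.

\subsection{Variance of the Estimated Poles}

The system simulated in \cite{geh} has
\[
G=\frac{q^{-1}-1.7q^{-2}}{1-2q^{-1}+2q^{-2}},\qquad
H=\frac{1+0.2q^{-1}}{1-0.9q^{-1}},\qquad K=1,
\]
with white Gaussian signals of unit variance. At $p=1+i$, we have $\kappa=1$,
$\sigma^2=4$, $|U'(p)|^2=3.2$, and $|H(p)|^2=2.44/1.01$.
Theorem~\ref{thm:clt}(i) gives the asymptotic variance $3.02/N$, to three
digits, for every admissible growth of $n$. This agrees with the insensitivity
to the order that was reported there.

For the integrator \eqref{eq:ex} with Gaussian signals,
Theorem~\ref{thm:clt}(ii) gives the asymptotic variance $8/(3nN)$. This example
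also shows that the condition $N/n^3\to0$ cannot be dropped. In the proof of
(ii), it is used only in \eqref{eq:bias}. If instead
$N/n^3\to c_0\in(0,\infty)$, then $\sqrt{N/n}\,A_n(1)\to\sqrt{c_0}/2$, and by
\eqref{eq:root} the Gaussian limit has mean $-\sqrt{c_0}$.

\section{Discussion}

We have described high-order ARX models of multivariable rational systems under
stabilizing linear feedback, with no restriction on the open-loop poles.
Predictor poles outside the unit circle produce a matrix all-pass factor, as in
the scalar result of \cite{geh}. Predictor poles on the circle leave the
limiting cost unchanged, but they slow its convergence from an exponential rate
to $1/n$. The coefficient of $1/n$ is fixed by the system and does not depend on
the experiment.

For scalar Gaussian systems, the notch that causes this slow convergence also
makes the estimate of the pole more accurate. Theorem~\ref{thm:clt} is limited
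to simple poles and to $n^2/N\to0$, and we do not claim that the latter
condition is necessary. Nor do we claim that the rate $\sqrt{nN}$ is optimal
among all estimators: for the related problem of unit roots in moving averages,
maximum likelihood with a known structure reaches the rate $N$ \cite{ds}. The
distribution of repeated poles, and of the poles of multivariable plants,
remains to be determined.

\end{document}
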